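# Partial Validity of Counterfactual Plans under Distributional Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual plan offers a rejected applicant several routes to a favorable decision. If the future parameters of a linear classifier are described by two moments, the worst-case probability that *all* routes survive is the value of a semidefinite program. We ask *how many* survive. The worst-case expected share of invalid counterfactuals lies between two bounds that depend only on their individual risks: one from Cantelli's inequality, the other from Gaussian scale mixtures. We prove that, for every prescribed list of individual risks, it is NP-hard to distinguish plans at the first bound from plans arbitrarily close to the second. This holds even when the moments are known exactly, and it determines the approximability of the problem. We also show that the worst-case probability that a fixed fraction of the plan survives, 99% for instance, is NP-hard to approximate to any nontrivial additive accuracy.

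## 1 Introduction

A person who is refused a loan by a classifier may be told which changes would reverse the decision (Wachter et al., 2017). The lender rarely knows which changes the person can afford, so it is common to propose several of them as a plan. The classifier may be retrained before the person returns, and some of the proposals may then fail.

Bui et al. (2022) model the retrained parameters as a random vector whose mean and covariance lie in a Gelbrich ball. They call a plan valid when all of its counterfactuals are valid, and they compute the worst-case probability of this event by semidefinite programming. This criterion treats the loss of one option and the loss of every option alike. An applicant, however, follows only one option. For a fixed classifier, Mothilal et al. (2020) accordingly score a plan by its *fraction* of valid counterfactuals. Can this fraction be certified under ambiguity? In particular, can one certify that a plan is diversified, in the sense that no distribution is worst for all of its options at once?

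Most work on robust recourse treats one counterfactual at a time (Upadhyay et al., 2021; Bui et al., 2023; Tan et al., 2026). Marzari et al. (2024) show that certification is hard for neural networks, whereas a single counterfactual of a linear classifier poses no difficulty. Among moment problems, exact computation is known to be NP-hard with higher moments or support constraints (Bertsimas & Popescu, 2005), for multi-item newsvendor models (Hanasusanto et al., 2015), and for correlations of binary variables (Pitowsky, 1991). These results do not give approximation thresholds.

The closest sharp results concern noisy halfspaces (Guruswami & Raghavendra, 2009) and Grothendieck-type problems (Guruswami et al., 2016; Briët et al., 2017). There, the solver searches for a single hidden vector. Here, the covariance of the hidden distribution is part of the input, so a reduction must write it down without knowing a solution. We overcome this obstacle with ideas from zero-knowledge proofs.

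**Contributions.** We provide

1. two bounds on the worst-case expected share of invalid counterfactuals, and the sharp size of the gap between them;
2. a proof that distinguishing the two bounds is NP-hard for every list of individual risks, which yields the exact approximation curve;
3. a general construction of plans whose scores either can follow any prescribed finite law or must be nearly a Gaussian scale mixture.

These are presented in Sections 2, 3 and 4. Section 5 gives numerical values, and the appendix contains the proofs.

**General setup.** A plan is a list $x_1,\dots,x_J\in\mathbb R^d$. The future parameter $\tilde\theta$ has nominal moments $\hat\mu$ and $\hat\Sigma\succeq0$. The Gelbrich distance between two mean-covariance pairs equals the 2-Wasserstein distance between the Gaussians with those moments (Gelbrich, 1990). Let $\mathcal U$ be the ball of radius $\rho\ge0$ around $(\hat\mu,\hat\Sigma)$, and let $\mathbb B$ contain all distributions with moments in $\mathcal U$. As in the lower bound of Bui et al. (2022), $x_j$ counts as invalid when its *score* $x_j^\top\theta$ is at most zero.

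**Definition 1.1** (Partial validity). Let $F(\theta)=\frac1J\#\{j:x_j^\top\theta\le0\}$. For $\varphi\in(0,1]$, set
$$R^\star=\sup_{\mathbb Q\in\mathbb B}\mathbb E_{\mathbb Q}F(\tilde\theta),\qquad L^\star(\varphi)=\inf_{\mathbb Q\in\mathbb B}\mathbb Q\big(1-F(\tilde\theta)\ge\varphi\big).$$

Thus $R^\star$ is the worst-case risk of an applicant who picks an option uniformly at random, and $L^\star(1)$ is the joint validity bound of Bui et al. (2022).

**Notations.** We write $\mathbb Q\sim(\mu,\Sigma)$ if $\mathbb Q$ has these moments. The variable $Z$ is standard normal and independent of everything else, and $\bar\Phi(z)=\Pr(Z>z)$. The 1-Wasserstein distance is $W_1$, and $\|\cdot\|$ is the Euclidean norm.

## 2 Partial Validity Bounds

**Definition 2.1** (Risk profile). The profile $q(\mu,\Sigma)$ lists the individual risks $q_j=\sup_{\mathbb Q\sim(\mu,\Sigma)}\mathbb Q(x_j^\top\tilde\theta\le0)$. The nominal profile is $q(\hat\mu,\hat\Sigma)$.

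Cantelli's inequality is sharp, so $q_j=x_j^\top\Sigma x_j/(x_j^\top\Sigma x_j+(\mu^\top x_j)^2)$ if $\mu^\top x_j>0$, and $q_j=1$ otherwise. For any list $q\in[0,1]^p$, let $\bar q$ be its average and put
$$g_q(s)=\frac1p\sum_{i=1}^p\Pr\big(\sqrt{sq_i}\,Z>\sqrt{1-q_i}\big),\qquad G(q)=\sup\{\mathbb E g_q(S):S\ge0,\ \mathbb ES\le1\}.$$
Repeating every entry equally often changes neither $\bar q$ nor $G(q)$, and we identify such lists.

**Upper bound.** We let each counterfactual face its own worst distribution, with common moments. The set $\mathcal V=\{(\mu,\Sigma+\mu\mu^\top):(\mu,\Sigma)\in\mathcal U\}$ is compact and semidefinite representable (Bui et al., 2022, Appendix A.1). We obtain the semidefinite program
$$\overline R=\max\left\{\frac1J\sum_j\lambda_j:\ (\mu,M)\in\mathcal V,\quad x_j^\top z_j\le0,\quad 0\preceq\begin{bmatrix}Z_j&z_j\\z_j^\top&\lambda_j\end{bmatrix}\preceq\begin{bmatrix}M&\mu\\\mu^\top&1\end{bmatrix}\ \ \forall j\right\}.\tag{1}$$

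**Lower bound.** We restrict $\tilde\theta$ to be Gaussian with a random scale.

**Proposition 2.2** (Two-sided bounds). For every plan,
$$\sup_{(\mu,\Sigma)\in\mathcal U}G(q(\mu,\Sigma))\ \le\ R^\star\ \le\ \overline R=\max_{(\mu,\Sigma)\in\mathcal U}\bar q(\mu,\Sigma).$$
In particular, if $\rho=0$, the nominal profile satisfies $G(q)\le R^\star\le\bar q$.

**Distance between the bounds.** Define $\Gamma(\alpha)=\inf\{G(q):\bar q\ge\alpha\}$, where $q$ ranges over finite lists. Let $\kappa=\max_{z>0}z^2\bar\Phi(z)\approx0.1657$.

**Proposition 2.3** (Size of the gap).

1. If all entries of $q$ equal $q_0\le0.4$, then $G(q)=\kappa q_0/(1-q_0)$.
2. As $\alpha\to0$, we have $\Gamma(\alpha)=(1+o(1))\dfrac{\alpha}{2\ln(1/\alpha)}$.

With known moments, spreading equally risky options over many directions can therefore reduce a small risk by a factor of at most $1/\kappa\approx6.03$.

## 3 Hardness of Certifying Partial Validity

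At $\rho=0$, the bounds of Section 2 ignore all correlations between scores, although these correlations are known. One might expect a more careful program to improve on them. Our main result rules this out in the worst case.

**Theorem 3.1** (Hardness for every profile). Fix $\rho\ge0$, $\eta>0$ and a finite list $q$ of rationals in $(0,1)$. Given rational $(\hat\mu,\hat\Sigma)$ and a plan in $\{0,1\}^d$ with nominal profile $q$, it is NP-hard to distinguish
$$R^\star\ge\bar q\qquad\text{from}\qquad R^\star\le G(q)+\eta.$$
Both cases occur.

Both bounds are thus sharp for each such profile. The theorem also shows that program (1) has the best possible approximation guarantee unless P = NP.

**Corollary 3.2** (Approximation curve). Fix $\rho\ge0$ and $\alpha\in(0,1)$. Comparing $\overline R$ with $\alpha$ distinguishes $R^\star\ge\alpha$ from $R^\star<\Gamma(\alpha)$. For every $\eta>0$, distinguishing $R^\star\ge\alpha$ from $R^\star\le\Gamma(\alpha)+\eta$ is NP-hard. In particular, approximating $R^\star$ within any constant factor is NP-hard.

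The next result shows that the tractability of joint validity is lost once any fixed fraction of exceptions is allowed.

**Theorem 3.3** (Fixed fractions). Fix $\rho\ge0$, $\varphi\in(0,1)$ and $\eta>0$. It is NP-hard to distinguish $L^\star(\varphi)=0$ from $L^\star(\varphi)\ge1-\eta$, even when every counterfactual is valid at $\hat\mu$.

## 4 Construction of Hard Plans

A *formula* is a conjunction of clauses, each a disjunction of literals on three distinct variables. We call it *far* if every assignment violates at least a fraction $\varepsilon_0$ of its clauses. By the PCP theorem, there is $\varepsilon_0\in(0,1/8]$ for which distinguishing satisfiable formulas from far ones is NP-hard (Arora et al., 1998; Håstad, 2001).

**Theorem 4.1** (Prescribed or Gaussian scores). Fix $\rho\ge0$, $\eta>0$ and finitely supported laws $\nu_1,\dots,\nu_p$ with rational atoms and weights, means $m_i$ and variances $\sigma_i^2>0$. A polynomial-time map sends each formula to rational moments $(\hat\mu,\hat\Sigma)$ and a plan with $p$ groups of equal size. Every $x$ in group $i$ has entries in $\operatorname{supp}\nu_i\cup\{0\}$ and satisfies $\hat\mu^\top x=m_i$ and $x^\top\hat\Sigma x=\sigma_i^2$. Let $\nu_i^\theta$ be the empirical law of the scores in group $i$.

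(a) If the formula is satisfiable, then some $\mathbb Q\sim(\hat\mu,\hat\Sigma)$ has $\nu_i^{\tilde\theta}=\nu_i$ almost surely for all $i$.

(b) If the formula is far, then for every $\mathbb Q\in\mathbb B$ there is a variable $S\ge0$, defined jointly with $\tilde\theta$, such that $\mathbb ES\le1$ and
$$\mathbb E\,W_1\Big(\nu_i^{\tilde\theta},\ \operatorname{Law}\big(m_i+\sigma_i\sqrt S\,Z\mid\tilde\theta\big)\Big)\le\eta\qquad\text{for all }i.$$

The theorem applies beyond validity. Take $p=1$ and any 1-Lipschitz loss $\psi$, such as a hinge or newsvendor loss. It is then NP-hard to decide whether the worst-case average loss is at least $\int\psi\,d\nu_1$ or at most $\sup_S\mathbb E\psi(m_1+\sigma_1\sqrt SZ)+\eta$.

### 4.1 Hiding the Assignment

We first replace the formula by tests such that no two of them reveal anything about the assignment. This idea comes from zero-knowledge proofs (Dwork et al., 1992), and Broadbent & Grilo (2022) use it for a quantum marginal problem. Our gadget adapts the table masking of Coron (2014).

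**Tests.** All bit arithmetic is modulo two. Introduce three copies $y^1,y^2,y^3$ of the variables. For a clause $C$, let $P_C:\mathbb F_2^3\to\mathbb F_2$ be its truth table and $y^s_C$ the restriction of $y^s$ to its variables. Give $C$ its own tables $T_{s,c}$ for $0\le s\le3$ and $D_{s,c}$ for $1\le s\le3$, where $c\in\{1,2,3\}$. Each table is a function $\mathbb F_2^3\to\mathbb F_2$, stored as eight bits. The clause has 14 tests, each reading at most 27 bits:

- *start:* $\sum_cT_{0,c}=P_C$;
- *cell $(s,c)$:* $D_{s,c}(z)=T_{s,c}(z)+T_{s-1,c}(z+y^s_C)$ for all $z$;
- *row $s$:* $\sum_cD_{s,c}=0$;
- *end:* $\sum_cT_{3,c}(0)=1$, which reads only these three bits.

Let $\mathcal T$ be the set of all tests. A *label* of a test is an accepting assignment to the bits it reads, together with a dummy symbol. The number of accepting assignments is $2^{16}$, $2^{19}$ or $4$. We size the dummy alphabets so that all label sets can be identified with one set $\Omega$, where $|\Omega|$ is divisible by the denominators of all weights of the $\nu_i$.

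Let $\mathcal L\subseteq\mathbb R^{\mathcal T\times\Omega}$ be the subspace of *consistent* vectors $b$. Consistency means that, for each bit $w$ and each value $\zeta\in\{0,1\}$, the sum of $b_t(a)$ over the labels $a$ assigning $\zeta$ to $w$ is the same for all tests $t$ that read $w$.

**Random encoding.** Take any assignment $y$, satisfying or not. Choose the $y^s$ and all $T_{s,c}$ uniformly subject to
$$y^1+y^2+y^3=y,\qquad\sum_cT_{s,c}(z)=P_C(z+y_C^1+\dots+y_C^s)\quad\text{for all }C,s,z.\tag{2}$$
Define $D_{s,c}$ by the cell equations, and draw independent uniform dummies. All start, cell and row tests pass. For such a test $t$, let $f_t\in\mathbb R^\Omega$ be the indicator vector of its realized label. For an end test and a label $a$ with bits $a_1,a_2,a_3$, set
$$f_t(a)=\frac14\Big(1+\sum_{c=1}^3(-1)^{a_c+T_{3,c}(0)}\Big)\cdot\mathbf 1\{\text{the dummy of }a\text{ is the one drawn}\}.\tag{3}$$

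**Lemma 4.2** (Moments hide the assignment). For every formula and every $y$:

1. We have $f\in\mathcal L$ and $\sum_af_t(a)=1$. If $y$ satisfies the clause of $t$, then $f_t$ is the indicator vector of a uniformly distributed label.
2. The moments $\mathbb Ef$ and $\mathbb Eff^\top$ do not depend on $y$. They are rational and computable in polynomial time. Moreover, $\mathbb Ef_t=\mathbf 1/|\Omega|$ and $\mathbb Ef_tf_t^\top=I/|\Omega|$.

### 4.2 From Tests to Counterfactuals

Fix a constant $N$. Put $V=\mathcal T^N$, $n=|\Omega|^N$ and $d=n|V|$. We identify $\mathbb R^d$ with $(\mathbb R^{\mathcal T\times\Omega})^{\otimes N}$, so a vector $b$ has one block $b_v\in\mathbb R^{\Omega^N}$ for each $v\in V$. The symbol $\mathbb E_v$ averages over blocks.

**Moments.** Let $(\hat\mu,\hat\Sigma)$ be the moments of $f^{(1)}\otimes\dots\otimes f^{(N)}$, where the factors are independent copies of $f$. By Lemma 4.2, we can compute them from $y=0$.

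**Plan.** Choose $h_i\in\mathbb Q^n$ whose entries have empirical law $\nu_i$. For each block $v$ and each of the $n!$ permutations $\pi$, group $i$ contains the vector equal to $h_i\circ\pi$ on block $v$ and zero elsewhere.

A satisfying assignment concentrates every block on one coordinate. For a far formula, consistency forces the blocks to spread out. The proof uses the smoothing technique of Khot (2002) and follows the decoding arguments of Guruswami et al. (2016) and Briët et al. (2017).

**Lemma 4.3** (Flat blocks). For every $\delta>0$ there is $N_0=N_0(\delta,|\Omega|)$ with the following property. If $N\ge N_0$ and the formula is far, then
$$\mathbb E_v\|b_v\|_\infty\le\delta\big(\mathbb E_v\|b_v\|^2\big)^{1/2}\qquad\text{for all }b\in\mathcal L^{\otimes N}.$$

Flat blocks give Gaussian scores, by the following version of the classical central limit theorem for permutations.

**Lemma 4.4** (Normal approximation). Let $h\in\mathbb R^n$ have empirical law $\nu$, with variance $\sigma^2>0$, and let $\pi$ be a uniform permutation. There is $K$ depending only on $\nu$ such that, for all $b\perp\mathbf 1$,
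$$W_1\big(\langle h\circ\pi,b\rangle,\ \sigma\|b\|Z\big)\le K\big(\|b\|_\infty+n^{-1/4}\|b\|\big).$$

## 5 Numerical Illustration

The table evaluates Propositions 2.2 and 2.3 for $\rho=0$ and equal individual risks. It gives the range of the worst-case expected valid share $1-R^\star$.

| Individual risk | Lower end | Upper end |
|---|---|---|
| 0.20 | 80% | 95.86% |
| 0.10 | 90% | 98.16% |
| 0.05 | 95% | 99.13% |
| 0.01 | 99% | 99.83% |

For example, suppose that each option is individually 90% safe. Unless P = NP, every sound polynomial-time certifier fails to certify a valid share of 90.1% for some plan whose true guarantee exceeds 98.1%.

## 6 Conclusion

Under moment ambiguity, the survival of an entire plan can be certified efficiently, but the survival of a fixed fraction of it cannot, unless P = NP. For the expected share, averaging the individual bounds is already an optimal approximation. These are worst-case results in which $J$ and $d$ grow, and the constants in the construction are large. They leave room for better certificates for small or structured plans.

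## A Proofs

### A.1 Proofs of Section 2

**Proof of Proposition 2.2.** For fixed moments, the largest feasible $\lambda_j$ in (1) is $q_j(\mu,\Sigma)$. This is the generalized Chebyshev bound of Vandenberghe et al. (2007) for one halfspace. Hence $\overline R=\max_{\mathcal U}\bar q$, and the maximum is attained by compactness. Linearity of expectation gives $R^\star\le\overline R$.

Since $g_q$ is nondecreasing, we may require $\mathbb ES=1$ in the definition of $G$. Let $\xi$ be a standard Gaussian vector independent of $S$. Then $\tilde\theta=\mu+\sqrt S\,\Sigma^{1/2}\xi$ has moments $(\mu,\Sigma)$. If $\mu^\top x_j>0$, it invalidates $x_j$ with probability $\Pr(\sqrt{Sq_j}Z>\sqrt{1-q_j})$. Otherwise it does so with probability at least $1/2$, which is no smaller than that expression. Averaging over $j$ proves the lower bound. ∎

**Proof of Proposition 2.3.** For an entry $q_0$, write $r^2=(1-q_0)/q_0$. Its contribution to $g_q(s)$ is $\bar\Phi(r/\sqrt s)$.

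(1) The definition of $\kappa$ gives $\bar\Phi(r/\sqrt s)\le\kappa s/r^2$, so $G(q)\le\kappa/r^2$. The maximum defining $\kappa$ is attained at $z_*\approx1.19$, and $q_0\le0.4$ implies $r>z_*$. Equality holds when $S=r^2/z_*^2$ with probability $z_*^2/r^2$ and $S=0$ otherwise.

(2) For the upper estimate, take $q=(\frac12,\frac13,\dots,\frac1{p+1})$. Then $\bar q\ge(\ln p-1)/p$ and
$$g_q(s)=\frac1p\sum_{i=1}^p\bar\Phi\big(\sqrt{i/s}\big)\le\frac1p\int_0^\infty\bar\Phi\big(\sqrt{u/s}\big)\,du=\frac s{2p}.$$
Thus $G(q)\le1/(2p)$. We can ensure $\bar q\ge\alpha$ with $p=(1-o(1))\ln(1/\alpha)/\alpha$.

For the lower estimate, take any list with $\bar q>0$ and write $G=G(q)\in(0,1/2]$. For $s\ge1$, choosing $S=s$ with probability $1/s$ and $S=0$ otherwise shows that $g_q(s)\le\min\{sG,1/2\}$. Next,
$$2\int_1^\infty\bar\Phi(r/\sqrt s)\,\frac{ds}{s^2}=\mathbb E\min\{Z^2/r^2,1\}.$$
As $r\to\infty$, the right side equals $r^{-2}$ up to an exponentially small error, so it eventually exceeds $1/(1+r^2)$. On bounded intervals, $\bar\Phi$ is bounded below. Hence a universal $K_0$ satisfies
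$$\frac1{1+r^2}\le\mathbb E\min\{Z^2/r^2,1\}+K_0\bar\Phi(r)\qquad\text{for all }r\ge0.$$
Averaging over the list gives
$$\bar q\le2\int_1^\infty\min\{sG,\tfrac12\}\frac{ds}{s^2}+K_0G=2G\ln\frac1{2G}+(2+K_0)G.$$
Therefore $\bar q\ge\alpha$ forces $G\ge(1-o(1))\alpha/(2\ln(1/\alpha))$. ∎

### A.2 Proofs of Section 3

**Proof of Theorem 3.1.** Let $\nu_i$ put mass $q_i$ at $0$ and mass $1-q_i$ at $1$, so that $m_i=1-q_i$ and $\sigma_i^2=q_i(1-q_i)$. Apply Theorem 4.1 with accuracy $\tau^2$, where $0<\tau\le\min_im_i/2$. The resulting plan is binary and has nominal profile $q$. If the formula is satisfiable, some $\mathbb Q\in\mathbb B$ has $F=\bar q$ almost surely, so $R^\star\ge\bar q$.

Suppose that the formula is far. Any real random variables $X$ and $Y$ satisfy
$$\Pr(X\le0)\le\Pr(Y\le\tau)+W_1(X,Y)/\tau.$$
At distance $z$ from its mean, a normal density of any variance is at most $1/(4z)$. For $Y=m_i+\sigma_i\sqrt SZ$, this gives $\Pr(0<Y\le\tau)\le\tau/m_i$, whatever the law of $S$. Apply both facts conditionally on $\tilde\theta$ and average over the groups. For every $\mathbb Q\in\mathbb B$, we obtain
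$$F(\tilde\theta)\le\mathbb E[g_q(S)\mid\tilde\theta]+\Delta,\qquad\Delta\ge0,\qquad\mathbb E\Delta\le\tau\big(1+\max_i1/m_i\big).\tag{4}$$
Taking expectations with $\tau$ small gives $R^\star\le G(q)+\eta$.

Both cases occur, since a single clause is satisfiable and the eight clauses on three variables form a far formula. ∎

**Proof of Corollary 3.2.** By Proposition 2.2, $R^\star\ge\alpha$ implies $\overline R\ge\alpha$, which in turn implies $R^\star\ge\Gamma(\alpha)$.

For hardness, choose $q$ with $\bar q\ge\alpha$ and $G(q)\le\Gamma(\alpha)+\eta/3$. The function $G$ is nondecreasing in each entry. It is also Lipschitz in the odds $q_i/(1-q_i)$, because $u\mapsto\bar\Phi(u^{-1/2})$ is Lipschitz. Raise the entries below one slightly, and lower those equal to one by a sufficiently small amount. This gives a rational list in $(0,1)$ with average at least $\alpha$ and $G\le\Gamma(\alpha)+2\eta/3$. Apply Theorem 3.1 with accuracy $\eta/3$. The last claim follows because $\Gamma(\alpha)/\alpha\to0$. ∎

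**Proof of Theorem 3.3.** Choose a rational $\omega\in(0,1)$ with $\omega/2<1-\varphi<\omega$. For a small rational $\epsilon\in(0,1/2)$, let a fraction $\omega$ of the entries of $q$ equal $1-\epsilon$, and let the rest equal $\epsilon$. Use the plan from the proof of Theorem 3.1, with $\tau$ chosen so that $\mathbb E\Delta\le\epsilon$. All nominal scores $m_i$ are positive.

If the formula is satisfiable, some $\mathbb Q\in\mathbb B$ has $F\ge\omega(1-\epsilon)>1-\varphi$ almost surely. Hence $L^\star(\varphi)=0$.

If the formula is far, we use $g_q(s)\le\omega/2+\kappa s\epsilon/(1-\epsilon)\le\omega/2+\epsilon s$. Then (4) gives $\mathbb E(F-\omega/2)_+\le2\epsilon$. By Markov's inequality, every $\mathbb Q\in\mathbb B$ satisfies
$$\mathbb Q(F>1-\varphi)\le\frac{2\epsilon}{1-\varphi-\omega/2},$$
which is at most $\eta$ for small $\epsilon$. ∎

**Remark on conventions.** Hardness persists if zero scores count as valid. In case (a), replace $\tilde\theta$ by $\hat\mu+(1+\epsilon)(\tilde\theta-\hat\mu)$ with probability $(1+\epsilon)^{-2}$, and by $\hat\mu$ otherwise. This preserves the moments and makes the zero scores negative with probability tending to one as $\epsilon\to0$.

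Hardness also persists with the positive definite covariance $\hat\Sigma+\epsilon I$, at the price of an arbitrarily small change in the profile. For $\epsilon\le1/d$, case (b) follows from the construction with radius $\rho+1$. In case (a), the extra covariance can be carried by an event of vanishing probability.

### A.3 Proofs of Section 4

**Proof of Lemma 4.2.** (1) We claim that summing $f_t$ over the labels that assign $\zeta$ to a bit gives the indicator that the realized bit equals $\zeta$. This is clear for start, cell and row tests. For an end test, fix $a_c=\zeta$. The two accepting triples with this property differ in both other positions, so those terms cancel in (3). What remains is $\frac12(1+(-1)^{\zeta+T_{3,c}(0)})$, as claimed. Hence $f\in\mathcal L$ and $\sum_af_t(a)=1$.

If $y$ satisfies the clause, then the realized end triple is accepting by (2). Any other accepting triple differs from it in two positions, so (3) is the indicator vector of the realized label.

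Under (2), each $y^s$ is uniform. Given $y^1,y^2,y^3$, any two tables with the same index $s$ are independent and uniform, and different indices $s$ are independent. Thus the following are uniform:

- $(T_{0,1},T_{0,2})$ for the start test;
- $(y^s_C,T_{s-1,c},T_{s,c})$ for a cell test;
- $(D_{s,1},D_{s,2})$ for a row test;
- $(T_{3,1}(0),T_{3,2}(0))$ for the end test.

In each case, these bits parametrize the accepting assignments, so the label is uniform.

(2) Take two tests, neither of them an end test. Choose $s_*\in\{1,2,3\}$ that is not the row index of either, and $c_*$ that is not the column index of either. Given assignments $y$ and $y'$, add $y+y'$ to $y^{s_*}$. Then, in every clause, alter the tables $T_{s,c_*}$ with $s\ge s_*$ so that (2) holds again. This is a bijection between the solutions of (2) for $y$ and those for $y'$.

For $s\ne s_*$, the tables $D_{s,c}$ with $c\ne c_*$ are unchanged, by the cell equations. So is $D_{s,c_*}$, since the row sums to zero. The only bits that can change therefore belong to $y^{s_*}$, to the tables $D_{s_*,c}$, or to the tables $T_{s,c_*}$ with $s\ge1$. Neither test reads any of them. Hence the joint law of the two labels does not depend on $y$.

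Apart from its independent dummy factor, (3) is an affine combination of functions of single bits, each of which is read by a cell test. Consequently, all entries of $\mathbb Ef$ and $\mathbb Eff^\top$ are determined by the pairwise laws just considered. Each entry involves at most two clauses and can be computed by enumerating a bounded number of random choices. The last two identities follow from part (1) by choosing a $y$ that satisfies the clause of $t$. ∎

**Proof of Lemma 4.3.** *Step 1: a game.* Choose a uniform test and a uniform bit that it reads. One prover receives the test and returns a label. The other receives the name of the bit and returns a value. They win if their answers agree.

A deterministic strategy of the second prover assigns values to all bits. If these values pass all 14 tests of a clause $C$, the cell and row tests give
$$\sum_cT_{s,c}(z)=\sum_cT_{s-1,c}(z+y^s_C)\qquad(s=1,2,3).$$
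The start and end tests then give $P_C(y^1_C+y^2_C+y^3_C)=1$. For a far formula, at least a fraction $\varepsilon_0/14$ of the tests must therefore fail. Labels are accepting, so the game has value at most $1-\varepsilon_0/(14\cdot27)$.

By the parallel repetition theorem (Raz, 1998), the provers win $\ell$ independent simultaneous copies with probability at most $\gamma^\ell$. Here $\gamma<1$ depends only on this bound and on the sizes of the answer sets. Set $\beta=\delta/4$, choose $\ell$ with $\gamma^\ell<\beta^6/4$, and put
$$\Lambda=|\Omega|^\ell,\qquad N_0=\ell\,\lceil16\Lambda^2/\beta^4\rceil^2.$$

*Step 2: projections.* Choose $v\in V$ uniformly, and choose a uniform set $I\subseteq\{1,\dots,N\}$ of size $\ell$. Form $u$ from $v$ by replacing the test at each position in $I$ by the name of a uniform bit that it reads. For $a\in\Omega^N$, let $\operatorname{pr}_{vu}(a)$ keep the labels outside $I$ and record the values of the chosen bits inside $I$. We use three facts.

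- Each fiber of $\operatorname{pr}_{vu}$ has at most $\Lambda$ elements.
- Given $v$, two distinct elements of $\Omega^N$ have the same image with probability at most $\ell/N$, because any fixed position where they differ must lie in $I$.
- For $b\in\mathcal L^{\otimes N}$, the sum $b_u(o)=\sum_{a:\operatorname{pr}_{vu}(a)=o}b_v(a)$ is the same for all $v$ that can produce $u$. This holds for product vectors by the definition of $\mathcal L$, and in general by linearity.

*Step 3: decoding.* Suppose that $\mathbb E_v\|b_v\|^2=1$ and $\mathbb E_v\|b_v\|_\infty>4\beta$. Call $v$ *peaked* if $\|b_v\|_\infty\ge\beta$ and $\|b_v\|\le1/\beta$. Blocks that fail the first condition contribute at most $\beta$ to $\mathbb E_v\|b_v\|_\infty$. So do those that fail the second, since they satisfy $\|b_v\|_\infty\le\beta\|b_v\|^2$. Hence at least a fraction $2\beta^2$ of the blocks are peaked.

For peaked $v$, define
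$$A_v=\{a:|b_v(a)|\ge\beta/2\},\qquad B_v=\{a:|b_v(a)|\ge\beta/(4\Lambda)\}.$$
Then $1\le|A_v|\le4/\beta^4$ and $|B_v|\le16\Lambda^2/\beta^4$. Call $(v,u)$ *good* if $v$ is peaked and $\operatorname{pr}_{vu}$ is injective on $B_v$. Given a peaked $v$, injectivity fails with probability at most $|B_v|^2\ell/(2N)\le1/2$. Thus $(v,u)$ is good with probability at least $\beta^2$.

For each $u$ that belongs to a good pair, fix one such pair $(v',u)$. Let $o_u$ be the image of a coordinate of $b_{v'}$ with largest absolute value. The other coordinates in its fiber lie outside $B_{v'}$, so $|b_u(o_u)|\ge3\beta/4$.

Now take any good pair $(v,u)$. Its fiber over $o_u$ contains at most one element of $B_v$, and the coordinates outside $B_v$ contribute at most $\beta/4$ in absolute value. The fiber must therefore contain an element of $A_v$.

Let the first prover answer a peaked $v$ with a uniform element of $A_v$, and let the second answer $u$ with $o_u$. Answers that are not yet defined are arbitrary. The first answer projects to the second with probability at least $\beta^6/4$. We can fix $I$, the tests outside $I$ and the first prover's randomness so that this bound still holds. The result is a strategy for $\ell$ copies of the game in Step 1 that wins with probability greater than $\gamma^\ell$, a contradiction. ∎

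**Proof of Lemma 4.4.** Implied constants depend only on $\nu$. Let $X_1,\dots,X_n$ be independent with law $\nu$. Sort them, breaking ties at random, and let $X'$ be the rearrangement of $h$ with the same ordering. Then $X'$ has the law of $h\circ\pi$, and $Y=X-X'$ has exchangeable coordinates.

The number of nonzero coordinates of $Y$ is at most
$$\sum_{z\in\operatorname{supp}\nu}\big|\#\{a:X_a\le z\}-n\,\nu((-\infty,z])\big|.$$
This has expectation $O(\sqrt n)$, so $\mathbb EY_1^2=O(n^{-1/2})$. Since $b\perp\mathbf 1$,
$$\mathbb E\langle Y,b\rangle^2=\|b\|^2\big(\mathbb EY_1^2-\mathbb EY_1Y_2\big)\le2\|b\|^2\,\mathbb EY_1^2=O\big(n^{-1/2}\|b\|^2\big).$$

For independent centered variables $\xi_a$ of total variance $s^2$, the Wasserstein form of the Berry–Esseen theorem bounds $W_1(\sum_a\xi_a,sZ)$ by a universal multiple of $s^{-2}\sum_a\mathbb E|\xi_a|^3$ (Chen et al., 2011). Take $\xi_a=b_a(X_a-\mathbb EX_a)$. Their sum is $\langle X,b\rangle$, and the bound is $O(\|b\|_\infty)$. The triangle inequality completes the proof. ∎

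**Proof of Theorem 4.1.** Fix a small $\delta\in(0,1)$, and choose $N\ge N_0$ with $n^{-1/4}\le\delta$. By repeating every clause a constant number of times, we may assume that $\rho\sqrt{n/|V|}\le\delta$. Since $N$ and $n$ are constants, the construction takes polynomial time.

By Lemma 4.2, $\hat\mu=\mathbf 1/n$, and every diagonal block of $\hat\Sigma$ equals $I/n-\mathbf 1\mathbf 1^\top/n^2$. This gives the stated means and variances, as well as $\operatorname{Tr}\hat\Sigma\le|V|$. The same lemma shows that the range of $\hat\Sigma$ lies in
$$\mathcal H=\{b\in\mathcal L^{\otimes N}:b_v\perp\mathbf 1\text{ for all }v\}.$$

(a) Let $\tilde\theta=f^{(1)}\otimes\dots\otimes f^{(N)}$, with all factors built from a satisfying assignment. By Lemma 4.2, it has moments $(\hat\mu,\hat\Sigma)$, and each of its blocks is a coordinate vector. As $\pi$ varies, any fixed coordinate of $h_i\circ\pi$ has law $\nu_i$. Hence $\nu_i^{\tilde\theta}=\nu_i$.

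(b) Let $\mathbb Q\in\mathbb B$, and write $\tilde\theta=\hat\mu+b+e$ with $b\in\mathcal H$ and $e\perp\mathcal H$. The quantities $\mathbb E\|b\|^2$ and $\mathbb E\|e\|^2$ depend only on the moments of $\mathbb Q$. The Gaussian with these moments can be coupled with $\mathcal N(\hat\mu,\hat\Sigma)$ at root mean square distance at most $\rho$, and the latter is supported on $\hat\mu+\mathcal H$. Therefore
$$(\mathbb E\|b\|^2)^{1/2}\le\sqrt{|V|}+\rho\le(1+\delta)\sqrt{|V|},\qquad(\mathbb E\|e\|^2)^{1/2}\le\rho.\tag{5}$$
Draw $v$ uniformly and independently of $\tilde\theta$, and set $S=\|b_v\|^2/(1+\delta)^2$. Then $\mathbb ES\le1$.

Given $\tilde\theta$, the score of a uniform member of group $i$ is
$$m_i+\langle h_i\circ\pi,b_v\rangle+\langle h_i\circ\pi,e_v\rangle.$$
The last term is $O(\sqrt n\,\|e_v\|)$. Lemma 4.4 replaces the middle term by $\sigma_i\|b_v\|Z$, and replacing $\|b_v\|$ by $\sqrt S$ costs at most $\sigma_i\delta\|b_v\|$ in $W_1$. Averaging over $v$ and applying Lemma 4.3, we get
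$$W_1\Big(\nu_i^{\tilde\theta},\operatorname{Law}(m_i+\sigma_i\sqrt SZ\mid\tilde\theta)\Big)\le K_1\mathbb E_v\big[\|b_v\|_\infty+2\delta\|b_v\|+\sqrt n\|e_v\|\big]\le K_1\frac{3\delta\|b\|+\sqrt n\|e\|}{\sqrt{|V|}},$$
where $K_1$ depends only on $\nu_1,\dots,\nu_p$. By (5), the right side has expectation at most $7K_1\delta$. Choosing $\delta\le\eta/(7K_1)$ proves (b). ∎
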